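\documentclass[10pt]{article}
\usepackage[fleqn,leqno]{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Def}[1]{\emph{#1}}
\newcommand{\Fe}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\Fact}[2]{\begin{equation}\label{#1}#2\end{equation}}
\newcommand{\Done}{\par\nopagebreak\noindent$\Box$\par\medskip}
\newenvironment{Calc}
 {\[\begin{array}{l@{\quad}c@{\quad\{}l@{\}}}}
 {\end{array}\]}

\title{Eliminating $a=\top$ in Kleene Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Kleene semiring (Kleene algebra without annihilation), $0$ is merely the
least element, and Cohen showed that hypotheses $a=0$ can still be eliminated.
We ask the same question about the greatest element $\top$. We show that any
finite set of hypotheses of the forms $a=0$ and $\top b\top\le c$, where
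$a,b,c$ are arbitrary terms, can be effectively eliminated, with or without
annihilation. This includes $a=\top$. The resulting decision problem is
$\Fe$-complete, already for Kleene algebra on three letters with the single
hypothesis $\la\lb+\lc=\top$. This theory has the finite model property, but
Peano arithmetic cannot prove that it does.
\end{abstract}

\section{Introduction}

Kleene algebra (KA) \cite{KA} axiomatizes the regular operators, and its
equations can be decided in PSPACE. Reasoning under hypotheses is much harder.
It is undecidable even when each hypothesis bounds a letter by a sum of
letters \cite{DKPP}. One therefore looks for hypotheses that can be
\Def{eliminated}, that is, compiled into the terms being compared. The basic
example is the Hoare formula $a=0$ \cite{Hyps,Hardin}. Further examples and
general tools appear in \cite{KM,DKPP,PRW,CK}. As far as we know, no class yet
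shown to be eliminable allows an arbitrary term on the right of $\le$.

Cohen \cite{KS} extended the elimination of Hoare formulas to \Def{Kleene
semirings} (KS), which drop the annihilation laws $0x=0=x0$. All that KS says
about $0$ is that it lies below everything, so his theorem is about the
hypothesis ``$a$ is the least element''. This suggests a question that we have
not found in the literature: can one eliminate the hypothesis ``$a$ is the
greatest element''? Such hypotheses are natural. If $\top$ is the full
relation, then $a^*=\top$ says that $a$ is strongly connected. The case where
$a$ is a letter is understood: it is KA with top, which remains in PSPACE
\cite{ZAG,PW}.

Informally, the two hypotheses differ as a puzzle differs from a game. Cohen
closes languages under the move that replaces a substring with a string of
$a$. For $a=\top$, two players share this move. One erases a substring, and the
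opponent chooses the string of $a$ that fills the hole. A string lies below
$x$ if the first player can force it into $x$. Related games, in which a single
letter is erased, are undecidable \cite{MSS}.

Call $\top b\top\le c$ a \Def{top formula}; taking $b=1$ gives $c=\top$. Our
main result is that every finite set of Hoare formulas and top formulas can be
effectively eliminated from KS \eqref{result}, and that the resulting theory
has the finite model property \eqref{fmp}. The annihilation laws amount to the
Hoare formulas $0\top=0$ and $\top0=0$, so the same holds for KA and for the
two algebras with one annihilation law. We do not treat tests, or side
hypotheses of other forms.

We also determine the cost. The decision problem is complete for the
fast-growing class $\Fe$ \eqref{upper}, \eqref{lower}. In particular, it is not
primitive recursive, or even multiply recursive. The lower bound holds in KS
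and in KA for the one fixed hypothesis $\la\lb+\lc=\top$. Thus a Kleene
algebra with three generators and one relation has a decidable but
$\Fe$-complete word problem. It follows that its finite model property is
unprovable in Peano arithmetic \eqref{pa}.

The elimination function is computed by an iteration that terminates because
of a well-quasi-order on strings. The use of such orders to prove regularity
goes back to \cite{EHR,BEH}, and Kunc \cite{Kunc} applied orders defined from
finite semigroups to language inequalities. We need an order that respects
given regular languages and whose upward closed sets are preserved by
$(U,V)\mapsto U\top V$. We obtain it from Simon's factorization forests
\cite{Simon}.

\subsection{Notation}

Terms are ground terms built from a finite nonempty alphabet $\Sigma$ with
$0$, $1$, $+$, product (written as juxtaposition) and ${}^*$. The letters
$a,b,c,x,y$ range over terms, and $t,u,v,w$ over strings. The empty string is
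$1$. We write $x\le y$ for $x+y=y$, and $H\vdash E$ if $E$ follows from $H$
and the axioms of KS.

The term $\top$ is the star of the sum of all letters, and every term is
provably below it. To work with a primitive top constant instead, treat it as
a letter $\mathtt t$ and add the hypothesis $\mathtt t=\top$.

Let $\Gamma=\Sigma\cup\{0\}$ and $T=\Gamma^*$. We write $[x]\subseteq T$ for
the language of $x$ when $0$ is read as an ordinary letter. The languages
$[x]$ are exactly the nonempty regular subsets of $T$. For a language $X$,
$p(X)$ and $s(X)$ are its sets of prefixes and of suffixes. A \Def{quotient} of
$X$ is a language $\{w: uwv\in X\}$.

The functions $F_\alpha$ are those of the fast-growing hierarchy. Following
\cite{Hier}, $\Fe$ is the class of problems decidable in time
$F_{\varepsilon_0}(r(n))$ for some function $r$ from a level below
$\varepsilon_0$. Reductions may come from any such level; ours take elementary
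time.

\section{Hypothesis Elimination}

Fix a finite set $H$ of Hoare formulas and top formulas. We construct a
function $f$ on terms, computable uniformly in $H$, such that for all $x,y$
\Fact{result}{H\vdash f(x)=x\qquad\text{and}\qquad
 (H\vdash y\le x)\Leftrightarrow(\vdash f(y)\le f(x)).}
The construction also gives
\Fact{fmp}{\text{if $H\nvdash y\le x$, then $y\le x$ fails in a finite KS
 satisfying $H$.}}

Let $A$ be the union of $\{0\}$ and the languages $[a]$ for $a=0$ in $H$. Call
$L\subseteq T$ \Def{stable} if $uwv\in L$ implies $uAv\subseteq L$; this is
the closure condition of \cite{KS}. Call $L$ \Def{closed} if it is stable and,
for each top formula $\top b\top\le c$ of $H$ and all $u,v$,
\[ u[c]v\subseteq L\ \Rightarrow\ uT[b]Tv\subseteq L. \]
This adapts the closed languages of \cite{DKPP} to KS. The next section proves
two general facts:
\begin{align*}
\eqref{kozen}\quad&\text{if $[y]\subseteq[x]$, then $\vdash y\le x$;}\\
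\eqref{model}\quad&\text{if $L$ is closed, $[x]\subseteq L$ and
 $[y]\not\subseteq L$, then $y\le x$ fails in a model of $H$,}\\
 &\text{which is finite if $L$ is regular.}
\end{align*}
Given these, it is enough for $f$ to meet three obligations:
\Fact{ext}{[x]\subseteq[f(x)]}
\Fact{closed}{[f(x)]\text{ is closed}}
\Fact{back}{H\vdash f(x)\le x.}
Indeed, \eqref{ext}, \eqref{back} and \eqref{kozen} give $H\vdash f(x)=x$, and
then
\begin{Calc}
H\vdash y\le x &\Rightarrow& \eqref{back}\\
H\vdash f(y)\le x &\Rightarrow& \eqref{ext},\ \eqref{closed},\ \eqref{model}\\
{}[f(y)]\subseteq[f(x)] &\Rightarrow& \eqref{kozen}\\
\vdash f(y)\le f(x) &\Rightarrow& H\vdash f(x)=x,\ H\vdash f(y)=y\\
H\vdash y\le x
\end{Calc}
The same facts show that
\Fact{test}{(H\vdash y\le x)\Leftrightarrow[y]\subseteq[f(x)].}
Now \eqref{fmp} follows from \eqref{model} with $L=[f(x)]$.

\section{Kleene Semirings}

In a KS, $+$ is associative, commutative and idempotent with unit $0$. The
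product is associative with unit $1$ and distributes over $+$ on both sides.
The star satisfies
\[ x^*=1+x+x^*x^*,\qquad xy\le x\Rightarrow xy^*=x,\qquad
   xy\le y\Rightarrow x^*y=y. \]
A KA is a KS in which $0x=0=x0$.

\Fact{kozen}{[y]\subseteq[x]\ \Rightarrow\ (\vdash y\le x)}
Given a KS, adjoin a new least element $\bot$ with $\bot x=x\bot=\bot$ and
$\bot^*=1$. The axioms still hold, so the result is a KA whose zero is $\bot$.
The old $0$ is now an ordinary element. Apply Kozen's completeness theorem
\cite{KA}, that inclusions of regular languages hold in every KA, over the
alphabet $\Gamma$.
\Done

The same construction gives every regular $X\subseteq T$ a value in every
model of $H$ extended with $\bot$. These values respect union, product and
star. We write $X\le Y$ if the value of $X$ is below that of $Y$ in all these
models. Thus $[y]\le[x]$ iff $H\vdash y\le x$. We have $0\le X$ for nonempty
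$X$, and $A\le0$. Since $0\le1$, we also have $T\le[\top]$, and so
$T[b]T\le[c]$ for each top formula of $H$.

\Fact{model}{\begin{array}{l}
 \text{If $L$ is closed, $[x]\subseteq L$ and $[y]\not\subseteq L$, then
 $y\le x$ fails in a model of $H$,}\\
 \text{which is finite if $L$ is regular.}\end{array}}
We use a standard syntactic construction (compare \cite{Conway,Palka}). For
any language $L$ over any alphabet, define
\[ X\sqsubseteq Y\ \Leftrightarrow\
 (\forall u,v:\ uYv\subseteq L\Rightarrow uXv\subseteq L). \]
This preorder contains inclusion. It is preserved by products and arbitrary
unions, and hence by star. Let $K_L$ be the algebra of all languages modulo the
associated equivalence. It is a KA ordered by $\sqsubseteq$: the equational
axioms are inherited, and $XY\sqsubseteq Y$ gives $X^nY\sqsubseteq Y$ for all
$n$, hence $X^*Y\sqsubseteq Y$ (and symmetrically). The class of $X$ depends
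only on its image in the syntactic monoid of $L$, so $K_L$ is finite if $L$ is
regular.

Now let $L\subseteq T$ be closed. Stability gives
$\{0\}\subseteq A\sqsubseteq Y$ for every nonempty $Y$. So the classes of
nonempty languages form a KS with zero $\{0\}$, which satisfies the Hoare
formulas of $H$. The other condition on $L$ says that $T[b]T\sqsubseteq[c]$,
so the top formulas hold too. Each term $x$ denotes the class of $[x]$, and
taking $u=v=1$ shows $[y]\not\sqsubseteq[x]$.
\Done

\section{Eliminating $a=\top$}

We define $f(x)$ in two stages. The first deals with the Hoare formulas. It is
Cohen's construction \cite{KS}, recast for languages, and we include its short
proof because we need it in this form. Put
\[ P=p(A),\quad S=s(A),\quad I=p(s(A)),\qquad l=P^*AS^*,\qquad m=l(Il)^*. \]
For a nonempty regular $X$, take a finite automaton for $X$. Add an edge
labelled $0$ from state $i$ to state $j$ whenever there is a path, possibly
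empty, from $i$ to $j$. Let $X^\circ$ be the language now accepted. Define
$L_0$ to be the result of substituting the language $m$ for the letter $0$ in
$[x]^\circ$.

The second stage deals with the top formulas. For regular $L$, define
\[ g(L)=L\ \cup\ \bigcup\bigl(UT[b]TV\ \cup\ (UTV\cap TAT)\bigr). \]
The union ranges over the top formulas $\top b\top\le c$ of $H$, and over the
pairs of nonempty languages $(U,V)$ that are maximal subject to
$U[c]V\subseteq L$. The first summand applies the top formula, and the second
keeps the language stable.

By maximality, $U=\{u:u[c]V\subseteq L\}$ and $V=\{v:U[c]v\subseteq L\}$. So
$U$ and $V$ are intersections of quotients of $L$, as in Conway's factor theory
\cite{Conway}. In particular, they are unions of syntactic classes of $L$.
There are therefore finitely many pairs, and an automaton for $g(L)$ can be
computed in elementary time.

Put $L_{i+1}=g(L_i)$. The following facts are proved by calculation:
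\begin{align*}
\eqref{L0}\quad&[x]\subseteq L_0,\quad L_0\le[x],\quad L_0\text{ is stable}\\
\eqref{gle}\quad&g(L)\le L\\
\eqref{gstable}\quad&L\text{ stable}\Rightarrow g(L)\text{ stable.}
\end{align*}
The remaining fact needs a well-quasi-order:
\begin{align*}
\eqref{stop}\quad&L_{k+1}=L_k\text{ for some }k.
\end{align*}
We let $f(x)$ be a term with $[f(x)]=L_k$. Obligations \eqref{ext} and
\eqref{back} follow from \eqref{L0} and \eqref{gle}. For \eqref{closed}, note
that $L_k$ is stable by \eqref{L0} and \eqref{gstable}. If
$u[c]v\subseteq L_k$, then $(u,v)$ belongs to a maximal pair, and so
$uT[b]Tv\subseteq g(L_k)=L_k$.

\section{Properties of the Construction}

\subsection{Properties of $m$ and $L_0$}

In the first two facts, $X$ is nonempty and regular.
\Fact{gap}{X\subseteq X^\circ,\qquad X^\circ\le X,\qquad
 uwv\in X^\circ\Rightarrow u0v\in X^\circ}
The first claim is clear, and the third holds because the new edges do not
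change reachability. For the second, let $X_i$ be the language accepted from
state $i$ in the original automaton. Then $1\le X_i$ if $i$ is final, and
$\gamma X_j\le X_i$ for each edge from $i$ to $j$ labelled $\gamma$. For a new
edge this is because $0X_j\le wX_j\subseteq X_i$, where $w$ labels an original
path from $i$ to $j$. Star induction in the KA of matrices \cite{KA} now gives
$X^\circ\le X$.
\Done

\Fact{ps}{p(X)0\le X,\qquad 0s(X)\le X,\qquad 0\,p(s(X))\,0\le X}
By \eqref{gap}, each left side is a subset of $X^\circ$.
\Done

\Fact{m0}{m\le0}
By \eqref{ps} and $A\le0$, each of $P0$, $0S$ and $0I0$ is below $0$. Star
induction gives $l\le P^*0S^*\le0$, and then $m\le0(I0)^*\le0$.
\Done

\Fact{pms}{p(m)\,A\,s(m)\subseteq m}
We have $p(l)\subseteq P^*\cup lI$, and so
$p(m)\subseteq p(l)\cup mIp(l)\subseteq P^*\cup mIP^*$. Hence
\begin{Calc}
p(m)m &\subseteq& \text{above}\\
P^*m\cup mIP^*m &\subseteq& P^*m\subseteq m\\
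m\cup mIm &\subseteq& \text{def }m\\
m
\end{Calc}
Since $m=(lI)^*l$, we get $m\,s(m)\subseteq m$ symmetrically. Finally,
$A\subseteq m$.
\Done

\Fact{L0}{[x]\subseteq L_0,\qquad L_0\le[x],\qquad L_0\text{ is stable}}
The first claim holds because $0\in m$. The second follows from \eqref{m0} and
\eqref{gap}. For the third, let $uwv\in L_0$ come by substitution from
$t\in[x]^\circ$. We can write $t=t_1t_2t_3$, $u=u_1u_2$ and $v=v_2v_1$, where
$u_1$ comes from $t_1$, $v_1$ comes from $t_3$, $u_2\in p(m)$ and
$v_2\in s(m)$. Then $uAv\subseteq u_1mv_1$ by \eqref{pms}. This is a subset of
$L_0$, since $t_10t_3\in[x]^\circ$ by \eqref{gap}.
\Done

\subsection{Properties of $g$}

\Fact{gle}{g(L)\le L}
One calculation covers both kinds of summand:
\begin{Calc}
UTV\cap TAT &\subseteq& UTV\subseteq UT\cap TV\\
p(UT)\,A\,s(TV) &\le& A\le0\le0[b]0\\
p(UT)\,0\,[b]\,0\,s(TV) &\le& \eqref{ps}\\
UT[b]TV &\le& T[b]T\le[c]\\
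U[c]V &\subseteq& \text{choice of }U,V\\
L
\end{Calc}
\Done

\Fact{gstable}{L\text{ stable}\ \Rightarrow\ g(L)\text{ stable}}
Quotients and intersections preserve stability, so every $U$ and $V$ is
stable. Let $t_1wt_2\in g(L)\setminus L$. Then $t_1wt_2\in uTv$ for some pair
$(U,V)$ and some $u\in U$, $v\in V$. One of $t_1,u$ is a prefix of the other,
and one of $t_2,v$ is a suffix of the other. This gives four cases.
\begin{itemize}
\item If $t_1\in uT$ and $t_2\in Tv$, then $t_1At_2\subseteq UTV\cap TAT$.
\item If $u\in t_1T$ and $t_2\in Tv$, then $t_1A\subseteq U$ by stability, and
 again $t_1At_2\subseteq UTV\cap TAT$.
\item The case $t_1\in uT$ and $v\in Tt_2$ is symmetric.
\item If $u\in t_1T$ and $v\in Tt_2$, choose $w'\in[c]$. Then $uw'v\in L$, so
 $t_1At_2\subseteq L$ by stability.
\end{itemize}
\Done

\subsection{Properties of $\preceq$}

Let $h:T\to M$ be a morphism to a finite monoid that recognizes $L_0$, $TAT$,
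and $[b]$ for each top formula of $H$. Let $\preceq$ be the reflexive
transitive closure of the steps
\[ t_1\,t\,t_2\ \to\ t_1\,twt\,t_2\qquad\text{where }h(twt)=h(t). \]
This preorder is compatible with concatenation, and related strings have the
same image under $h$. So the languages recognized by $h$ are upward closed,
and unions, intersections and quotients of upward closed languages are upward
closed. The reason for repeating $t$ on both sides of $w$ is the next fact.

\Fact{UTV}{U,V\text{ upward closed}\ \Rightarrow\ UTV\text{ upward closed}}
Let $t_1tt_2\in uTv$ with $u\in U$ and $v\in V$, and take a step as above. If
$t_1t$ is a prefix of $u$, the step takes place inside $u$, which stays in $U$.
If $tt_2$ is a suffix of $v$, it takes place inside $v$, which stays in $V$.
Otherwise $u$ is a prefix of $t_1t$ and $v$ is a suffix of $tt_2$, so
$(t_1t)w(tt_2)\in uTv$.
\Done

Let $W_0=\Gamma\cup\{1\}$. Let $W_{j+1}$ consist of the products
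$t_1\cdots t_n$ of strings of $W_j$ such that either $n=2$, or $n\ge3$ and the
$t_i$ are nonempty and all have the same idempotent image under $h$. Simon's
theorem \cite{Simon} says that $W_{9|M|}=T$.

Define ordered sets $Q_j$ by taking $Q_0=W_0$, ordered by equality, and
\[ Q_{j+1}=(Q_j\times Q_j)\ +\ \bigl(Q_j\times(Q_j\times Q_j)^*\times Q_j\bigr). \]
Here sums are disjoint, products are ordered componentwise, and lists are
ordered by subsequence embedding. By Higman's lemma \cite{Higman}, each $Q_j$
is well-quasi-ordered. That is, it has no infinite \Def{bad} sequence, one in
which no element is below a later one.

We define codes $\chi_j:W_j\to Q_j$, with $\chi_0$ the identity. For
$t\in W_{j+1}$, fix a factorization $t_1\cdots t_n$ as above, and let
$r_i=\chi_j(t_i)$. If $n=2$, put $\chi_{j+1}(t)=(r_1,r_2)$. Otherwise put
\[ \chi_{j+1}(t)=\bigl(r_1,\ \langle(r_1,r_2),(r_2,r_3),\dots,
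   (r_{n-1},r_n)\rangle,\ r_n\bigr). \]

\Fact{code}{\chi_j(t)\le\chi_j(t')\ \Rightarrow\ t\preceq t'}
We use induction on $j$. The base case and the case of two factors are
immediate. In the remaining case, let the factorizations be $t_1\cdots t_n$
and $t'_1\cdots t'_{n'}$. By the induction hypothesis, $t_1\preceq t'_1$ and
$t_n\preceq t'_{n'}$, and there are indices $0<k_1<\dots<k_{n-1}<n'$ with
\[ t_i\preceq t'_{k_i}\qquad\text{and}\qquad t_{i+1}\preceq t'_{k_i+1}. \]
In particular, the two factorizations have the same idempotent.

Put $k_0=0$ and $k_n=n'$, and cut $t'$ into the blocks
$B_i=t'_{k_{i-1}+1}\cdots t'_{k_i}$ for $1\le i\le n$. Both the first and the
last factor of $B_i$ are above $t_i$. If $B_i$ has one factor, then
$t_i\preceq B_i$. Otherwise let $w$ be the product, possibly empty, of its
inner factors. Then
\begin{Calc}
t_i &\preceq& h(t_iwt_i)=h(t_i)\text{ by idempotence}\\
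t_iwt_i &\preceq& \text{the end factors of $B_i$ are above $t_i$}\\
B_i
\end{Calc}
Multiplying over $i$ gives $t\preceq t'$.
\Done

\Fact{stop}{L_{k+1}=L_k\text{ for some }k}
The languages $L_0$, $TAT$ and $[b]$ are upward closed. If $L$ is upward
closed, so are $U$ and $V$ in each maximal pair, and so is $g(L)$ by
\eqref{UTV}. Thus every $L_i$ is upward closed.

As long as $L_{i+1}\ne L_i$, let $t_i$ be a shortest string of
$L_{i+1}\setminus L_i$. For $i<j$ we have $t_i\in L_j$ and $t_j\notin L_j$, so
$t_i\not\preceq t_j$. By \eqref{code}, the codes of the $t_i$ form a bad
sequence in $Q_{9|M|}$, which must be finite.
\Done

This completes the proof of \eqref{result} and \eqref{fmp}.

\section{The Cost of Elimination}

Let $H_0$ be the hypothesis $\la\lb+\lc=\top$ over the alphabet
$\{\la,\lb,\lc\}$. We prove:
\begin{align*}
\eqref{upper}\quad&\text{deciding $H\vdash y\le x$, given $H,x,y$, is in $\Fe$;}\\
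\eqref{lower}\quad&\text{deciding whether $H_0$ entails $y\le x$ is $\Fe$-hard,
 in KS and in KA;}\\
\eqref{pa}\quad&\text{Peano arithmetic does not prove the finite model property
 for $H_0$.}
\end{align*}
As before, $H$ is a finite set of Hoare formulas and top formulas.

\subsection{Counting the iterations}

We turn the bad sequence of \eqref{stop} into a descending sequence of
ordinals, using the standard method of residuals (see \cite{SS}).

A \Def{type} is a finite sum of finite products of \Def{components}, and a
component is $R$ or $R^*$ for a type $R$. Sums and products may be empty. The
empty product has one element, so each $Q_j$ is a type. With $\oplus$ denoting
natural sum, assign ordinals below $\varepsilon_0$ by
\[ o\Bigl(\sum_i\prod_jC_{ij}\Bigr)=\bigoplus_i\omega^{\bigoplus_jo(C_{ij})},
   \qquad o(R^*)=\omega^{o(R)}. \]
The size of a type or of an element is its written length. A map $\phi$
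\Def{reflects order} if $\phi(r)\le\phi(r')$ implies $r\le r'$.

\Fact{resid}{\begin{array}{l}
 \text{For $r\in R$ there are a type $R/r$ with $o(R/r)<o(R)$ and an
 order-reflecting map}\\
 \text{from $\{r'\in R:r\not\le r'\}$ to $R/r$. The size of $R/r$ is elementary
 in those of $R,r$,}\\
 \text{and the size of the image of $r'$ is elementary in those of $R,r,r'$.}
 \end{array}}
We use induction on $R$. Let $r=(r_1,\dots,r_n)$ lie in the summand
$C_1\times\dots\times C_n$. The other summands are kept, and the map is the
identity on them. If $r'$ lies in this summand and $r\not\le r'$, then
$r_j\not\le r'_j$ for some least $j$. We replace the summand by the following
summands, for each $j$.

If $C_j$ is a type $D$, use one summand, in which $C_j$ is replaced by
$D/r_j$.

If $C_j=D^*$ and $r_j=\langle d_1,\dots,d_k\rangle$, embed $r_j$ into $r'_j$
greedily from the left. This fails at some $d_i$. The $i-1$ matched entries cut
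$r'_j$ into $i$ lists, and no entry of the $q$th list is above $d_q$. Applying
the inductive maps to these entries sends $r'_j$ into
\[ (D/d_1)^*\times D\times(D/d_2)^*\times\dots\times D\times(D/d_i)^*. \]
For each $1\le i\le k$, use a summand in which this sequence of components
replaces $C_j$. Each of these components has ordinal below $\omega^{o(D)}$,
and hence so does their natural sum.

Thus one summand is replaced by finitely many with smaller exponents, and
$o(R/r)<o(R)$. Comparable images lie in the same summand, and concatenating the
embeddings of their pieces shows that the map reflects order. The recursion has
depth at most the size of $R$, and each level increases sizes at most
polynomially, which gives the size bounds.
\Done

\Fact{upper}{\text{Deciding $H\vdash y\le x$, given $H,x,y$, is in $\Fe$.}}
We compute $L_k$ for the least $k$ as in \eqref{stop}, and apply \eqref{test}.
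Let $r_0,\dots,r_{k-1}$ be the bad sequence of codes in $R_0=Q_{9|M|}$. One
application of $g$ takes elementary time, and the $t_i$ were chosen shortest.
So there are a fixed, strictly increasing elementary function $e$ and a number
$n$, elementary in the input size, such that $R_0$ has size at most $n$, $r_i$
has size at most $e^i(n)$, and the algorithm takes time at most $e^{k+2}(n)$.
We may also assume that $e$ bounds the output sizes in \eqref{resid} in terms
of the largest input size.

Put $R_1=R_0/r_0$, and map the rest of the sequence into $R_1$, where it is
still bad. Continue in this way. By induction on $j$, the type $R_j$ has size
at most $e^{2j}(n)$, and for $i\ge j$ the image of $r_i$ in $R_j$ has size at
most $e^{i+j}(n)$. So $o(R_0)>\dots>o(R_k)$, and all coefficients in the Cantor
normal form of $o(R_j)$ are at most $\varphi^j(n)$, where $\varphi=e^2$. These
ordinals lie below the tower $\alpha$ of $n+2$ $\omega$'s.

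By \cite[Theorem 3.3]{Ord}, such a sequence has length at most
$\varphi_\alpha(n)$, the Cicho\'n function of $\varphi$. Iterating $\varphi$
that many times on $n$ gives the Hardy function $\varphi^\alpha(n)$. This
equals $F_{\varphi,\varepsilon_0}(n)$, where $F_{\varphi,\beta}$ is the
fast-growing hierarchy with base function $\varphi$. The running time is
therefore at most $\varphi^{k+1}(n)\le F_{\varphi,\varepsilon_0}(n)$. By
\cite[Corollary 4.3]{Hier}, a strictly increasing primitive recursive base
function does not change the class $\Fe$.
\Done

\subsection{Overwriting systems}

An \Def{overwriting system} over an alphabet $\Delta$ is a finite set of rules
$(C,d)$, where $C\subseteq\Delta^*\Box\Delta^*$ is regular and $d$ is a
nonempty string. The rule allows the step $uwv\to udv$ whenever
$u\Box v\in C$. It can inspect the context, but it has no control over the
erased string $w$. The \Def{reachability problem} asks whether a given string
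can reach a given nonempty regular set.

We reduce from \Def{nested counter systems} \cite{DT}. A configuration of such
a system is a finite unordered tree of height at most $k$, labelled from a
finite set. A rule $((\lambda_0,\dots,\lambda_i),(\lambda'_0,\dots,\lambda'_j))$
selects a path from the root labelled $\lambda_0,\dots,\lambda_i$. It extends
the path with new nodes if $j>i$, and deletes the subtree at depth $j+1$ on the
path if $j<i$. It then labels the path $\lambda'_0,\dots,\lambda'_j$.
\Def{Coverability} asks whether a given tree can reach a tree from which a
given target is obtained by deleting subtrees. With $k$ part of the input, this
is $\Fe$-complete \cite[Theorem 2]{DT}.

It is convenient to split the rules into smaller steps. A \Def{cursor machine}
has finitely many labels and finitely many states, each state having a depth at
most $k$. A configuration is a finite unordered tree, a node called the cursor,
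and a state whose depth is that of the cursor. The nodes on the path from the
root to the cursor are unlabelled, and all others are labelled. An instruction
$(q,\mathit{op},q')$ changes the state from $q$ to $q'$ and performs one of
three operations:
\begin{itemize}
\item $\mathsf{enter}\ \lambda$: move to a child labelled $\lambda$, and remove
 its label;
\item $\mathsf{create}$: add a new child, and move to it;
\item $\mathsf{leave}\ \lambda$: label the cursor $\lambda$, and move to its
 parent.
\end{itemize}
The machine starts from a single node, and accepts if it can reach a given
final state of depth $0$.

\Fact{cursor}{\text{Acceptance for cursor machines is $\Fe$-hard.}}
Given a nested counter system, keep the root label in the state, and add a dead
label that is never entered. The machine first builds the initial tree. To
apply a rule, it enters $\lambda_1,\dots,\lambda_i$, creates further nodes if
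$j>i$, and returns to the root. On the way back it writes the dead label at
depths greater than $j$, and the new labels elsewhere. Dead subtrees behave as
if deleted. Between rules, the machine may instead look for the target by a
depth-first traversal, and accept if it succeeds. In this traversal it leaves
each matched node dead, so that no node is matched twice.
\Done

\Fact{over}{\text{Reachability for overwriting systems is $\Fe$-hard.}}
Fix a cursor machine. Call a configuration \Def{coverable} if it arises from a
reachable one by deleting subtrees that do not contain the cursor. Extra
subtrees never disable an instruction, so coverability is preserved by
instructions as well as by such deletions. We encode trees so that uncontrolled
erasure can only delete subtrees.

\emph{Encoding.} Consider ordered trees of height at most $k$, in which each
node may carry a state of its depth and may carry a label. A node is
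\Def{active} if it has a state, and \Def{open} if it has no label. The tree is
\Def{marked} if
\begin{itemize}
\item the root is open, and every open node is active;
\item the parent of an active node is open;
\item no two active nodes have the same depth.
\end{itemize}
So the active nodes form a path from the root, and all but possibly the last
are open. Write a node of depth $i$ as
$\langle_i^q\cdots\rangle_i^\lambda$, with its children between the brackets,
and with a blank superscript for an absent state or label. Since the height is
bounded, the marked trees form a regular language.

A \Def{move} is one of the following changes, provided that it takes a marked
tree to a marked tree. Here $\mu$ is an open node and $\nu$ is a child of
$\mu$. A move is allowed to change nothing.
\begin{center}
\begin{tabular}{llll}
 &instruction&condition&change\\\hline
1&$(q,\mathsf{enter}\ \lambda,q')$&$\mu$ has state $q$, $\nu$ has label $\lambda$
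 &set the state of $\nu$ to $q'$\\
2&&$\nu$ is active&set the label of $\nu$ to blank\\
3&$(q,\mathsf{create},q')$&$\mu$ has state $q$
 &give $\mu$ a new open leaf with state $q'$\\
4&$(q,\mathsf{leave}\ \lambda,q')$&$\nu$ is open and has state $q$
 &set the state of $\mu$ to $q'$\\
5&$(q,\mathsf{leave}\ \lambda,q')$&$\nu$ has state $q$, $\mu$ has state $q'$
 &set the label of $\nu$ to $\lambda$\\
6&&$\nu$ has a label&set the state of $\nu$ to blank
\end{tabular}
\end{center}
Each move has the form $u\gamma v\to udv$. In move 3, $\gamma$ is empty and
$d$ is a pair of brackets. In the others, $\gamma$ and $d$ are single brackets,
and no condition in the table depends on the superscript of $\gamma$.

Let $C_d$ be the set of contexts $u\Box v$ of the moves that write $d$. These
sets are regular and computable in elementary time. Our system has the rules
$(C_d,d)$. It starts from a single open node with the initial state. Its goal
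is the set of marked trees whose root has the final state.

\emph{The system simulates the machine.} Represent a configuration by a marked
tree whose active nodes are all open and end at the cursor, which carries the
current state. Then $\mathsf{enter}$ is performed by moves 1 and 2,
$\mathsf{create}$ by move 3, and $\mathsf{leave}$ by moves 4, 5 and 6.

\emph{A step from a marked tree is a deletion of subtrees followed by a move.}
Let the step be $uwv\to udv$; both strings are marked trees. Suppose that the
node to which $d$ belongs has a parent. This parent is open and active. Its
opening bracket lies in $u$ and has a state, and its closing bracket lies in
$v$ and has no label. In $uwv$ these two brackets belong to active nodes of the
same depth, and hence to the same node. So $w$ lies strictly inside that node.

The nesting depths at the two ends of $w$ are determined by $u$ and $v$, and so
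equal those at the ends of $d$. If $d$ is a pair, it follows that $w$ is a
sequence of whole subtrees. If $d$ is a single bracket, then
$w=w_1\gamma'w_2$, where $w_1,w_2$ are sequences of whole subtrees and
$\gamma'$ has the depth and direction of $d$. The same holds, with $u$ and
$w_1$ empty, when $d$ is the opening bracket of the root. Deleting these
subtrees leaves a marked tree $uv$ or $u\gamma'v$. The passage from it to $udv$
is a move, because the conditions ignore the superscript being overwritten.

\emph{The system reaches its goal only if the machine accepts.} The \Def{view}
at an active node is the configuration with that node as cursor, in that node's
state. To form it, delete the subtree at the node's open child, if there is
one, drop the node's own label, and forget the order and the other states. We
claim that all views of a reachable marked tree are coverable. This holds
initially and is preserved by deleting subtrees. Each move affects at most one
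view:
\begin{itemize}
\item After move 1 or 3, the view at the child results from the view at $\mu$
 by the instruction.
\item Move 2 can only delete $\nu$ from the view at $\mu$.
\item After move 4, the view at $\mu$ results from the view at $\nu$ by the
 instruction, followed by the deletion of $\nu$.
\item After move 5, $\nu$ has no active child, and the view at $\mu$ results
 from the view at $\nu$ by the instruction.
\item Move 6 can only remove the view at $\nu$.
\end{itemize}
This proves the claim. If the root has the final state, its view is coverable,
so the machine accepts.
\Done

\subsection{One hypothesis suffices}

\Fact{lower}{\text{Deciding whether $H_0$ entails $y\le x$ is $\Fe$-hard, in KS
 and in KA.}}
Take an overwriting system with start string $t_0$ and goal $G$. In terms of
the game, the first player builds strings by stamping $\la\lb$. The opponent
may challenge a move by writing $\lc$, and loses if the move was legal.

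We may assume that $\Delta=\{1,\dots,N-1\}$ with $N\ge3$. Let $\kappa$ be the
morphism that sends the letter $i$ to the \Def{codeword} $\la^i\lb^{N-i}$. A
\Def{stub} is a string $\la^i\lb^j$ with $i,j\ge1$ and $i+j<N$. A \Def{draft}
of $d$ is either $\kappa(d)$ or a string $\kappa(d')\sigma$, where $d'$ is a
prefix of $d$ and $\sigma$ is a nonempty product of stubs.

Call a pair of strings \Def{legal} if it has the form
$(\kappa(u)\pi,\ \pi'\kappa(v))$ where, for some rule $(C,d)$, we have
$u\Box v\in C$ and $\pi\la\lb\pi'$ is a draft of $d$. The language
\[ X=\kappa(G)\ \cup\ \{\rho\lc\rho':(\rho,\rho')\text{ is legal}\} \]
is nonempty and regular. So we can compute, in elementary time, a term $x$
without $0$ such that $[x]=X$. We show that if $G$ is reachable, then
$H_0\vdash\kappa(t_0)\le x$, and that otherwise $\kappa(t_0)\le x$ fails in a
KA satisfying $H_0$. By \eqref{over}, this proves the result for both theories.

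\emph{Suppose that $G$ is reachable.} For a legal pair $(\rho,\rho')$ and any
$w$,
\begin{Calc}
\rho w\rho' &\le& w\le\top\\
\rho\top\rho' &=& H_0\\
\rho\la\lb\rho'+\rho\lc\rho' &\le& \rho\lc\rho'\in X,\ \eqref{kozen}\\
\rho\la\lb\rho'+x
\end{Calc}
Every string of $\kappa(G)$ is below $x$. So it is enough to carry out each
step $uwv\to udv$, on the encoded strings, by replacements
$\rho w'\rho'\to\rho\la\lb\rho'$ at legal pairs.

First replace $\kappa(w)$ by $\la\lb$, and insert further copies until there
is one stub for each letter of $d$. Then grow the stubs into the required
codewords, from left to right. Replacing the first $\lb$ of a stub by $\la\lb$
adds an $\la$, and replacing its last $\la$ by $\la\lb$ adds a $\lb$. After
each replacement, the string between $\kappa(u)$ and $\kappa(v)$ is a draft of
$d$. So all the pairs used are legal.

\emph{Suppose that $G$ is not reachable.} Call $t\in\{\la,\lb,\lc\}^*$
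\Def{safe} if $t\notin X$ and, whenever $t=\kappa(u)w\kappa(v)$, some string
$uw'v$ is reachable. Codewords have equal length, so the encoding of a
reachable string is safe. We claim that if $\rho w\rho'$ is safe, then so is
one of $\rho\lc\rho'$ and $\rho\la\lb\rho'$.

If $(\rho,\rho')$ is not legal, then $\rho\lc\rho'\notin X$, because legal
pairs and codewords contain no $\lc$. Any encoded prefix of $\rho\lc\rho'$ is a
prefix of $\rho$, and any encoded suffix is a suffix of $\rho'$. So
$\rho\lc\rho'$ is safe.

If $(\rho,\rho')$ is legal, take $u,v,d$ as in the definition. Since
$\rho w\rho'$ is safe, some $uw'v$ is reachable, and hence so is $udv$. If
$\rho\la\lb\rho'=\kappa(udv)$, it is safe. Otherwise it has the form
$\kappa(ud')\sigma\kappa(v)$. Stubs are shorter than codewords, and codewords
do not contain $\lb\la$. So no codeword is a prefix of $\sigma\kappa(v)$ or a
suffix of $\kappa(ud')\sigma$. The string is therefore not an encoding, and as
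it contains no $\lc$, it is not in $X$. Its encoded prefixes come from prefixes
of $ud'$, and its encoded suffixes from suffixes of $v$. Since $udv$ is
reachable, it is safe. This proves the claim.

Let $L$ be the set of unsafe strings. By the claim,
$\rho\{\la\lb,\lc\}\rho'\subseteq L$ implies
$\rho\{\la,\lb,\lc\}^*\rho'\subseteq L$. So the Kleene algebra $K_L$ from the
proof of \eqref{model}, formed over $\{\la,\lb,\lc\}$, satisfies $H_0$. It
refutes $\kappa(t_0)\le x$, because $X\subseteq L$ and $\kappa(t_0)\notin L$.
\Done

\Fact{pa}{\begin{array}{l}
 \text{The following is true, but not provable in Peano arithmetic: every
 inequation}\\
 \text{over $\la,\lb,\lc$ is derivable in KA from $H_0$, or fails in a finite KA
 satisfying $H_0$.}\end{array}}
The statement is \eqref{fmp} for $H_0$ together with $0\top=0$ and $\top0=0$.
It says that a search through all derivations and finite algebras always
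halts. This search decides the problem of \eqref{lower}. If Peano arithmetic
proved that it halts, its running time would be a provably total function, and
so eventually bounded by $F_\alpha$ for some $\alpha<\varepsilon_0$
\cite[Chapter 4]{SW}. By \eqref{lower}, every problem in $\Fe$ would then have
a time bound below level $\varepsilon_0$. This contradicts the strictness of
the hierarchy \cite[Section 5]{Hier}.
\Done

\begin{thebibliography}{99}
\bibitem{BEH} W. Bucher, A. Ehrenfeucht and D. Haussler. On total regulators
generated by derivation relations. \emph{Theoret. Comput. Sci.} 40, 1985.
\bibitem{CK} L. Chung and T. Kapp\'e. Partial reductions for Kleene algebra
with linear hypotheses. arXiv:2601.14114, 2026.
\bibitem{Hyps} E. Cohen. Hypotheses in Kleene algebra. Technical report,
Bellcore, 1994.
\bibitem{KS} E. Cohen. Hypothesis elimination in Kleene semirings.
arXiv:1403.4074, 2014.
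\bibitem{Conway} J. H. Conway. \emph{Regular Algebra and Finite Machines}.
Chapman and Hall, 1971.
\bibitem{DT} N. Decker and D. Thoma. On Freeze LTL with ordered attributes.
\emph{FoSSaCS}, 2016. arXiv:1504.06355.
\bibitem{DKPP} A. Doumane, D. Kuperberg, D. Pous and C. Pradic. Kleene algebra
with hypotheses. \emph{FoSSaCS}, 2019.
\bibitem{EHR} A. Ehrenfeucht, D. Haussler and G. Rozenberg. On regularity of
context-free languages. \emph{Theoret. Comput. Sci.} 27, 1983.
\bibitem{Hardin} C. Hardin. Modularizing the elimination of $r=0$ in Kleene
algebra. \emph{Log. Methods Comput. Sci.} 1(3), 2005.
\bibitem{Higman} G. Higman. Ordering by divisibility in abstract algebras.
\emph{Proc. London Math. Soc.} (3) 2, 1952.
\bibitem{KA} D. Kozen. A completeness theorem for Kleene algebras and the
algebra of regular events. \emph{Inform. and Comput.} 110, 1994.
\bibitem{KM} D. Kozen and K. Mamouras. Kleene algebra with equations.
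\emph{ICALP}, 2014.
\bibitem{Kunc} M. Kunc. Regular solutions of language inequalities and well
quasi-orders. \emph{Theoret. Comput. Sci.} 348, 2005.
\bibitem{MSS} A. Muscholl, T. Schwentick and L. Segoufin. Active context-free
games. \emph{Theory Comput. Syst.} 39, 2006.
\bibitem{Palka} E. Palka. On finite model property of the equational theory of
Kleene algebras. \emph{Fund. Inform.} 68, 2005.
\bibitem{PRW} D. Pous, J. Rot and J. Wagemaker. On tools for completeness of
Kleene algebra with hypotheses. \emph{Log. Methods Comput. Sci.} 20(2), 2024.
\bibitem{PW} D. Pous and J. Wagemaker. Completeness theorems for Kleene algebra
with tests and top. arXiv:2304.07190, 2023.
\bibitem{Ord} S. Schmitz. Complexity bounds for ordinal-based termination.
\emph{Reachability Problems}, 2014. arXiv:1407.5896.
\bibitem{Hier} S. Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Trans. Comput. Theory} 8(1), 2016. arXiv:1312.5686.
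\bibitem{SS} S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds
with Higman's lemma. \emph{ICALP}, 2011.
\bibitem{SW} H. Schwichtenberg and S. S. Wainer. \emph{Proofs and
Computations}. Cambridge University Press, 2012.
\bibitem{Simon} I. Simon. Factorization forests of finite height.
\emph{Theoret. Comput. Sci.} 72, 1990.
\bibitem{ZAG} C. Zhang, A. Azevedo de Amorim and M. Gaboardi. On incorrectness
logic and Kleene algebra with top and tests. \emph{POPL}, 2022.
\end{thebibliography}

\end{document}
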